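# UNIFORM CONVERGENCE RATES FOR DOUBLE FPCA WITH CROSSING EIGENVALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Double functional principal component analysis (FPCA) represents repeatedly observed curves through eigenfunctions that evolve in longitudinal time. Its existing theory requires densely recorded curves and leaves out the times at which two eigenvalue functions meet. We obtain uniform rates for both FPCA steps on the whole domain, crossings included, from $n$ subjects with $m\ge2$ random visits and $L\ge2$ noisy, randomly placed measurements per visit.

We assume $r\ge2$ derivatives for the model components, sub-Gaussian data with Lipschitz increments, and an isolated second step eigenvalue. The leading first step eigenvalues must stay away from the remaining spectrum, but may meet each other in the interior of the domain with order of contact at most $q\le r$. At any fixed confidence level the error is of order
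$$(nm)^{-r/(2r+2q+1)}+n^{-r/(2r+4\lfloor q/2\rfloor)},$$
where the last term is multiplied by $(\log\log n)^{1/2}$ if $(r,q)=(2,1)$. This rate, including the iterated logarithm, is minimax when $L$ is bounded or $m\ge n^{3/4}$.

**KEY WORDS:** Commutator, eigenvalue crossing, functional principal components, longitudinal data, minimax rate, sparse design, uniform convergence.

## 1. INTRODUCTION

Many longitudinal studies record a curve at each visit. The modes of variation of these curves may change during the study, and so may their relative importance. When one mode overtakes another, two eigenvalues of the covariance operator coincide, and the usual perturbation bounds for eigenfunctions become vacuous.

The double FPCA of Chen and Müller (2012) allows for evolving modes. It applies one FPCA at each longitudinal time and a second FPCA to the resulting score processes. Their Theorems 3 and 4 give uniform rates for the second step: $(\log n/n)^{1/2}$ when the number of visits is at least of order $n$, and smoothing rates when it is bounded. Both theorems need at least order $n$ measurements per curve. Crossings are either excluded, by their condition (B.3), or handled by removing neighborhoods of the crossing times. They remark that the rates deteriorate when these neighborhoods shrink.

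For a single covariance operator, the theory of discretely observed FPCA is well developed (Yao et al. 2005; Hall et al. 2006; Li and Hsing 2010). Recent work treats growing indices and shrinking eigengaps (Zhou et al. 2025; Yan and Yao 2026) and optimal uniform rates (Holzmann and Wilk 2026). For repeated curves, Patilea and Saidi (2026) obtain minimax rates for the mean, while Greven et al. (2010), Park and Staicu (2015) and Chen et al. (2017) use bases that do not change with longitudinal time. Covariate-dependent eigenfunctions appear in Cardot (2007) and Jiang and Wang (2010). To our knowledge, none of these works gives a rate for individual eigenfunctions at a crossing.

We derive such rates for random designs, assuming smooth model components, sub-Gaussian Lipschitz increments, and interior crossings of finite order within a leading group of eigenvalues. There are three main findings.

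First, transversal crossings need not slow the dense design rate. The almost sure rate $(\log n/n)^{1/2}$ for the eigenfunctions and score covariances holds on the whole domain, with $n^{3/4}$ visits and only two noisy measurements per visit. At a fixed confidence level, the minimax rate for such designs is $(\log\log n/n)^{1/2}$ with two derivatives and $n^{-1/2}$ with three or more.

Second, the effect of higher order contact in dense designs depends on parity. Allowing tangencies has a polynomial cost, but passing from an even order to the next odd order has no further cost.

Third, when the number of measurements per visit is bounded, we determine the minimax rate for every $m\ge2$. For bounded $m$, two derivatives and transversal crossings, it is $n^{-2/7}$.

Our estimator fits a smooth matrix function that has separated eigenvalues and nearly commutes with the covariance. Finding eigenfunctions through a commuting operator is a classical device (Slepian and Pollak 1961). Our fitting criterion resembles the residual constraints of Davies and Kovac (2001). The exponent $r/(2r+2q+1)$ is the one found by Gaïffas (2005) for regression at a point where the design density vanishes to order $2q$.

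Section 2 describes the model and Section 3 the estimators. Section 4 states the results, and Section 5 discusses their limits. Assumptions are collected in the Appendix and proofs in Supplement A.

## 2. MODELING WITH CROSSING EIGENVALUES

Let $X(t|s)$, $t,s\in[0,1]$, be the curve with argument $t$ at longitudinal time $s$. Its mean is $\mu(t|s)$, and $G_s$ is the operator with kernel $G(t_1,t_2|s)=\operatorname{cov}\{X(t_1|s),X(t_2|s)\}$. Fix $K\ge2$, and let $(\lambda_k(s),\phi_k(\cdot|s))$, $k\le K$, be the $K$ leading eigenpairs of $G_s$. As in Chen and Müller (2012), they are ordered at $s=0$ and continued smoothly, so their order may change.

The score processes and their covariances are
$$\xi_k(s)=\int\{X(t|s)-\mu(t|s)\}\phi_k(t|s)\,dt,\qquad R_k(s,s')=E\,\xi_k(s)\xi_k(s').$$
The eigenpairs of $R_k$ are $(\nu_{kp},\psi_{kp})$, and the principal surfaces are $\varphi_{kp}(t|s)=\psi_{kp}(s)\phi_k(t|s)$. We observe the design points and
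$$Y_{ijl}=X_i(T_{ijl}|S_{ij})+e_{ijl},\qquad i\le n,\quad j\le m,\quad l\le L,$$
where $m,L\ge2$ may depend on $n$. The design densities $f_S,f_T$ are unknown.

The model components have $r\ge2$ derivatives. In place of a gap between $\lambda_k$ and $\lambda_l$, we require, for an integer $1\le q\le r$ and a constant $M$,
$$\max_{0\le j\le q}|(\lambda_k-\lambda_l)^{(j)}(s)|\ge1/M\qquad\text{for all }s\text{ and all }k<l\le K.\tag{1}$$
The case $q=1$ covers separated eigenvalues and transversal crossings. The case $q=2$ also covers tangencies and near-tangencies. The crossing times are unknown, and more than two eigenvalues may meet at once.

Put $q_*=2\lfloor q/2\rfloor$. Let $\ell_n=\log\log n$ if $(r,q)=(2,1)$, and $\ell_n=0$ otherwise. For $n\ge16$ and a confidence parameter $1\le x\le2\log n$, define
$$\rho=\rho_n(x)=\Big(\frac{x}{nm}\Big)^{r/(2r+2q+1)}+\Big(\frac{x+\ell_n}{n}\Big)^{r/(2r+2q_*)}.\tag{2}$$
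The second term dominates whenever $m\ge n^{3/4}$.

## 3. ESTIMATING PROCEDURES

Split the subjects into four groups of nearly equal size, one for each step below. The symbol "ave" denotes an average within the current group. At most $n$ visits per subject are used to estimate population quantities, and we put $N=n\min(m,n)$. Choose reciprocals of integers
$$h\asymp\rho^{1/r},\qquad b\asymp(\log n/N)^{1/(2r+2)},\qquad b_0\asymp(\log n/N)^{1/(2r-1)}.$$
Let $H_b$ denote the orthogonal projection, and also its kernel, onto piecewise polynomials of coordinate degree less than $r$ on cubes of side $b$. To ensure measurability, all minimizations are over countable dense subsets and up to an additive error $1/n$.

**Step 1 (*Design densities*).** Put $\hat f_S=\operatorname{ave}H_{b_0}(\cdot,S_{ij})$ and $\hat f_T=\operatorname{ave}H_{b_0}(\cdot,T_{ij1})$, both truncated below at $1/(2M)$. The *smoother* of responses $V$ at design points $\mathbf u$ is $\operatorname{ave}\{H_b(\cdot,\mathbf u)V/\hat f(\mathbf u)\}$, where $\hat f$ is the appropriate product of these estimates.

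**Step 2 (*Pilot estimates*).** Smooth $Y_{ij1}$ at $(T_{ij1},S_{ij})$. Let $\hat\mu$ be the uniformly nearest function with $\|\hat\mu\|_{(r)}\le M$, in the notation of the Appendix. Smooth $Y_{ij1}Y_{ij2}$ at $(T_{ij1},T_{ij2},S_{ij})$, symmetrize, and subtract $\hat\mu(t_1|s)\hat\mu(t_2|s)$ to obtain $\tilde G$. Let $\tilde\Pi_s$ project onto the $K$ leading eigenfunctions of $\tilde G_s$.

Consider all systems $(\hat\lambda_k,U_k)_{k\le K}$ such that the $U_k(\cdot|s)$ are orthonormal, $\|U_k\|_{(r)},\|\hat\lambda_k\|_{(r)}\le M$, $\hat\lambda_k\ge1/M$, and the $\hat\lambda_k$ satisfy (C.5). Choose one that minimizes
$$\sup_s\Big\|\sum_k\hat\lambda_k(s)\,U_k(\cdot|s)\otimes U_k(\cdot|s)-\tilde G_s\tilde\Pi_s\Big\|_{\rm op}.\tag{3}$$

**Step 3 (*Commuting fit*).** Let $\eta_{ijl}\in\mathbb R^K$ have entries
$$U_k(T_{ijl}|S_{ij})\{Y_{ijl}-\hat\mu(T_{ijl}|S_{ij})\}/\hat f_T(T_{ijl}),$$
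and put $A_{ij}=\eta_{ij1}\eta_{ij2}^\top$. For a matrix function $B$ and an interval $J$, define
$$D_B(J)=\operatorname{ave}\,1\{S_{ij}\in J\}[A_{ij},B(S_{ij})],\qquad [A,B]=AB-BA.$$

Let $\mathcal Z$ be the union of the finite sets constructed in Lemma 1 for the differences $\hat\lambda_k-\hat\lambda_l$. It contains all pilot crossing times. Partition $[0,1]$ into cells $I$ of length $h$. For $z\in\mathcal Z$, let $I_z$ be the cell containing $z$, and put
$$d_I=h+\operatorname{dist}(I,\mathcal Z),\qquad a_{Iz}=h+\operatorname{dist}(I,z),\qquad \tau_z(I)=\rho\,(d_I^{q}+a_{Iz}d_I^{q_*}).$$
We also allow the symbol $z=\infty$, with $I_\infty=\emptyset$ and $a_{I\infty}=1$. The criterion is
$$\Delta(B)=\max_{z\in\mathcal Z\cup\{\infty\}}\ \max_I\ \sup_{J\subset I}\frac{\big|D_B(J)-|J|D_B(I_z)/h\big|}{h\,\tau_z(I)},\tag{4}$$
where $J$ ranges over intervals.

Put $B_0=\operatorname{diag}(1,\dots,K)$. Let $\mathcal B$ consist of the symmetric matrix functions with $\|B\|_{(r)}\le C_0$ and $\sup_s|B(s)-B_0|\le1/8$, where $C_0$ is a sufficiently large constant depending on $M,r,K$. Let $\hat B$ minimize $\Delta$ over $\mathcal B$, which is a convex problem. Let $\hat o_k(s)$ be the unit eigenvector for the $k$th smallest eigenvalue of $\hat B(s)$, with positive $k$th coordinate. Set
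$$\hat\phi_k(\cdot|s)=\hat\lambda_k(s)^{-1}\,\tilde G_s\sum_l\hat o_{kl}(s)U_l(\cdot|s).\tag{5}$$

**Step 4 (*Second FPCA*).** For all subjects and visits, put
$$\hat\xi_{ijk}=\frac1L\sum_{l=1}^L\frac{\hat\phi_k(T_{ijl}|S_{ij})\{Y_{ijl}-\hat\mu(T_{ijl}|S_{ij})\}}{\hat f_T(T_{ijl})}.$$
In the fourth group, smooth $\hat\xi_{i,2j-1,k}\,\hat\xi_{i,2j,k}$ at $(S_{i,2j-1},S_{i,2j})$ and symmetrize. This gives $\hat R_k$, its eigenfunctions $\hat\psi_{kp}$, and $\hat\varphi_{kp}=\hat\psi_{kp}\hat\phi_k$.

## 4. THEORETICAL PROPERTIES

In the following, $C$ depends only on $M,r,q,K$. The sign of each true eigenfunction is chosen to match its estimate, with a single sign for all $s$. Supremum norms are over the whole domain.

**Theorem 1.** (*First step*) *Under (C.1)–(C.5), for all $m,L\ge2$ and $1\le x\le2\log n$, with probability at least $1-Ce^{-x}$,*
$$\|\hat\mu-\mu\|_\infty+\max_{k\le K}\big(\|\hat\lambda_k-\lambda_k\|_\infty+\|\hat\phi_k-\phi_k\|_\infty\big)\le C\rho_n(x).$$

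The next result is the counterpart of Theorems 3 and 4 of Chen and Müller (2012).

**Theorem 2.** (*Second step*) *Under the conditions of Theorem 1, for $k\le K$, with probability at least $1-Ce^{-x}$,*
$$\frac1n\sum_{i=1}^n\max_{j\le m}|\hat\xi_{ijk}-\xi_{ik}(S_{ij})|\le C\{\rho_n(x)+(\log m/L)^{1/2}\},\tag{6}$$
$$\|\hat R_k-R_k\|_\infty\le C\rho_n(x),\tag{7}$$
*and, if (C.6) holds for $(k,p)$,*
$$\|\hat\psi_{kp}-\psi_{kp}\|_\infty+\|\hat\varphi_{kp}-\varphi_{kp}\|_\infty\le C\rho_n(x).\tag{8}$$

Let $\mathcal P$ be the class of models satisfying (C.1)–(C.5), and (C.6) for $k=p=1$.

**Theorem 3.** (*Lower bounds*) *Let $M$ be sufficiently large in terms of $r$ and $K$, and let $\Theta$ be any one of $\phi_1$, $R_1$, $\psi_{11}$. There is $c>0$ such that, for all large $n$, all $m,L\ge2$ and every estimator $\hat\Theta$,*
$$\sup_{\mathcal P}\ \mathbb P\Big[\min_\pm\|\hat\Theta\pm\Theta\|_\infty\ge c\Big\{(nmL)^{-\frac r{2r+2q+1}}+\Big(\frac{1+\ell_n}{n}\Big)^{\frac r{2r+2q_*}}\Big\}\Big]\ge\frac14.$$
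*The second term remains a lower bound if the surfaces $X_i$ are observed completely and without error.*

Taking $x$ to be a large constant gives the first corollary. Taking $x=2\log n$ and applying the Borel–Cantelli lemma gives the second.

**Corollary 1.** *Suppose that $M$ is sufficiently large, and that $L$ is bounded or $m\ge n^{3/4}$. At every fixed confidence level above $3/4$, the minimax uniform rate over $\mathcal P$ for each of $\phi_1$, $R_1$ and $\psi_{11}$ is $\rho_n(1)$.*

**Corollary 2.** *Under (C.1)–(C.6) with $q=1$, $m\ge n^{3/4}$ and any $L\ge2$, the estimators with $x=2\log n$ have uniform errors $O((\log n/n)^{1/2})$ almost surely for $\phi_k$, $R_k$, $\psi_{kp}$ and $\varphi_{kp}$.*

Some values of the rate in Corollary 1 are as follows.

| $r$ | $q$ | Order of $\rho_n(1)$ |
|---|---|---|
| 2 | 1 | $(nm)^{-2/7}+(\log\log n/n)^{1/2}$ |
| 2 | 2 | $(nm)^{-2/9}+n^{-1/4}$ |
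| 3 | 1 | $(nm)^{-1/3}+n^{-1/2}$ |
| 3 | 2 | $(nm)^{-3/11}+n^{-3/10}$ |
| 3 | 3 | $(nm)^{-3/13}+n^{-3/10}$ |

The role of parity can be described informally. A rotation of two eigenfunctions by an angle $u(s)$ enters the covariance through $g(s)u(s)$, where $g$ is the eigenvalue difference. The error caused by sampling subjects varies smoothly in $s$. At a zero of $g$ the signal vanishes, so this error can be measured and removed, which is the purpose of the subtraction in (4). A nonvanishing derivative of odd order forces such a zero near any place where $g$ is very small. A derivative of even order does not.

## 5. DISCUSSION

At a crossing, $G_s$ alone does not identify the individual eigenfunctions. They are identified by their smoothness in $s$, and Theorems 1–3 quantify how well this determines them.

The results have several limits. When $L\to\infty$ and $m$ is small, our upper and lower bounds need not agree. If in addition the eigenvalues are separated and $L$ is of order $n$, Theorem 4 of Chen and Müller (2012) gives faster rates for $r=2$, and it is not superseded on that smaller class. Condition (C.2) is stronger than the moment conditions they use for random designs, and we do not treat fixed grids. Finally, our procedure uses $M,r,q,K$, and the pilot problem (3) is not convex. We make no claim about adaptation or computational cost.

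## Appendix: Assumptions and Notations

For an $r$ times continuously differentiable function, $\|F\|_{(r)}$ is the largest supremum norm of its partial derivatives of order at most $r$, including order zero. For matrices, $|\cdot|$ is the operator norm. The sub-Gaussian norm is $\|V\|_{\rm sg}=\sup_{y\ge1}y^{-1/2}\|V\|_{L^y}$. Let $M\ge1$.

**(C.1)** The $X_i$, $S_{ij}$, $T_{ijl}$ and $e_{ijl}$ form four independent i.i.d. families. The densities satisfy $f_S,f_T\ge1/M$ and $\|f_S\|_{(r-1)},\|f_T\|_{(r-1)}\le M$.

**(C.2)** The errors are centered, $X$ has continuous paths, $\|e\|_{\rm sg},\|X(t|s)\|_{\rm sg}\le M$, and
$$\|X(t|s)-X(t'|s')\|_{\rm sg}\le M(|t-t'|+|s-s'|).$$

**(C.3)** The functions $\mu$, $G$, and $\lambda_k,\phi_k,R_k$ for $k\le K$, have $\|\cdot\|_{(r)}\le M$.

**(C.4)** If $\Pi_s$ projects onto the span of $\phi_1(\cdot|s),\dots,\phi_K(\cdot|s)$, then $\min_{k\le K}\lambda_k(s)\ge\|G_s-G_s\Pi_s\|_{\rm op}+1/M$ for all $s$.

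**(C.5)** Condition (1) holds, and $\lambda_k(0)-\lambda_l(0)\ge1/M$ and $|\lambda_k(1)-\lambda_l(1)|\ge1/M$ for $k<l\le K$.

**(C.6)** The eigenvalue $\nu_{kp}$ is simple and lies at distance at least $1/M$ from zero and from the other eigenvalues of $R_k$.

The requirements on $X$ in (C.2) follow from (L.1) and (L.2) of Chen and Müller (2012). Their non-crossing condition (B.3) implies (C.4) and (C.5) for large $M$.

## Supplement A: Proofs

### A.1 Preliminaries

An event is called *likely* if its probability is at least $1-Ce^{-x}$. Since $n^{-2}\le e^{-x}$, we may assume that $n$ is large. All $o(\cdot)$ terms are uniform over the model class and over $m,L,x$. Put $\epsilon=b^r+(x/n)^{1/2}$. From (2), $b=o(h)$ and $q\le r$, we obtain
$$\Big(\frac{x}{Nh}\Big)^{1/2}\le C\rho h^q,\qquad\Big(\frac{x+\ell_n}{n}\Big)^{1/2}\le C\rho h^{q_*},\qquad\epsilon\le C\rho,\qquad\epsilon=o(h^q).\tag{9}$$
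Also $h\ge cN^{-1/7}$ and $N\le n^2$. We use Bernstein's inequality in two forms (see Boucheron et al. 2013, Chapter 2).

*Averages over subjects.* If the $V_i$ are i.i.d. and centered, with $E|V_i|^j\le\sigma^2C^jj!$ for $j\ge2$, then
$$\|\operatorname{ave}V_i\|_{L^y}\le C\{\sigma(y/n)^{1/2}+y/n\},\qquad y\ge1.\tag{10}$$
Recall that a variable exceeds $e$ times its $L^y$ norm with probability at most $e^{-y}$.

Apply (10) with $y=x+8$ to the centered versions of $X_i(t|s)$, of $X_i(t|s)X_i(t'|s')$, and of their increments. In chaining over dyadic grids of $[0,1]^4$, level $\iota$ contributes at most $C2^{4\iota/y-\iota}(y/n)^{1/2}$ in $L^y$, which is summable. Hence the following event is likely in each group:
$$\text{the first two sample moments of the surfaces }X_i\text{ have uniform error at most }C(x/n)^{1/2}.\tag{11}$$
The same chaining shows that $\Gamma_i=1+\|X_i\|_\infty$ is sub-Gaussian. So it is also likely that $\max_i\Gamma_i^2\le C\log n$ and $\operatorname{ave}\Gamma_i^4\le C$.

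*Averages over visits.* Condition on surfaces satisfying these last two bounds. Consider order $N$ conditionally independent terms $\pi(\mathbf u)V$, evenly divided among subjects, where $\pi$ is a fixed weight function. Suppose that, given also the design, each $V$ belonging to subject $i$ has sub-exponential norm at most $C\Gamma_i^2$. With probability at least $1-2e^{-y}$, their average differs from its conditional mean by at most
$$C\{\|\pi\|_2(y/N)^{1/2}+\|\pi\|_\infty\,y\log n/N\}.\tag{12}$$

The first lemma refines the standard sublevel set estimate for a function with a nonvanishing derivative.

**Lemma 1.** *Let $\|g\|_{(r)}\le2M$, $|g(0)|,|g(1)|\ge1/M$, and $\max_{0\le j\le q}|g^{(j)}|\ge1/M$ everywhere. Let $a(s)$ be the distance from $s$ to the zeros of $g$, with $a=1$ if there are none. There is a nonempty set of at most $C$ points, containing these zeros, whose distance function $d$ satisfies*
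$$|g(s)|\ge c\{d(s)^q+a(s)d(s)^{q_*}\}.$$
*The inequality persists if the set is enlarged.*

*Proof.* Suppose first that $|F^{(j)}|\ge c$ on an interval. Take its endpoints and the zeros of $F,\dots,F^{(j-1)}$. By Rolle's theorem this set has bounded size. Let $d$ be the distance to it. Between consecutive points of the set, each $|F^{(i)}|$ with $i<j$ is monotone. Integrate $|F^{(i+1)}|$ from $s$ over a length $d(s)/2$, in the direction in which $|F^{(i)}|$ decreases. Downward induction on $i$ gives $|F^{(i)}|\ge cd^{j-i}$, and hence
$$|F|\ge c\,d^{\,j}.\tag{13}$$

Partition $[0,1]$ into $\lceil12M^2\rceil$ equal intervals $P$, and let $P^+$ be the union of $P$ with its neighbors. On $P^+$, each derivative of $g$ of order less than $q$ varies by at most $1/(2M)$.

If $|g^{(j)}|\ge1/(2M)$ on $P^+$ for some $j<q$, then (13) proves the claim on $P$, because $j\le q_*$. This applies with $j=0$ when $P^+$ contains $0$ or $1$. Otherwise $|g^{(q)}|\ge1/M$ on $P^+$, and (13) gives $|g|\ge cd^q$. This is sufficient for even $q$.

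For odd $q$, extend $g$ from $P^+$ to a function $\bar g$ on $\mathbb R$, using its Taylor polynomials of degree $q$ at the two endpoints. Then $|\bar g^{(q)}|\ge1/M$, so $\bar g$ has a real zero $z$. Write $\bar g(s)=(s-z)g_1(s)$, where
$$g_1(s)=\int_0^1\bar g'(z+u(s-z))\,du,\qquad|g_1^{(q-1)}|\ge\frac1{qM}.$$
Applying (13) to $g_1$ and enlarging the set gives $|g(s)|\ge c|s-z|d(s)^{q-1}$ on $P$. If $z\in P^+$, then $z$ is a zero of $g$ and $|s-z|\ge a(s)$. Otherwise $|s-z|\ge|P|\ge c\,a(s)$. Finally, take the union of the sets over all $P$. ∎

### A.2 The pilot estimates

Write $\varrho=f_T/\hat f_T$.

**Lemma 2.** *It is likely that $\hat f_S$, $\hat f_T$ and $\hat\mu$ have uniform errors at most $C\epsilon$, and that*
$$\sup_{\|F\|_{(1)}\le1}\Big|\int F(\varrho-1)\Big|\le C\rho h^q,\tag{14}$$
$$\|\tilde G-G\|_\infty\le C(\epsilon+b^{r-1/2}),\qquad\max_k\sup_s\|(\tilde G_s-G_s)\phi_k(\cdot|s)\|_\infty\le C\epsilon.\tag{15}$$

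*Proof.* The projection $H_b$ is bounded on $L^\infty$. The supremum of a polynomial of bounded degree on a cube is controlled by a bounded number of its values. Bernstein's inequality and a union bound therefore bound the density errors by
$$C\big[b_0^{r-1}+\{\log n/(Nb_0)\}^{1/2}\big]\le Cb^r.$$
In particular the truncation is inactive, and $\varrho-1=(f_T-\hat f_T)/f_T+O(\epsilon^2)$.

Put $F_1=F/f_T$ and $H=H_{b_0}$. Then
$$\int F_1(\hat f_T-f_T)=(\operatorname{ave}-E)(HF_1)(T)+\int(HF_1-F_1)(f_T-Hf_T).$$
The function $HF_1$ has total variation at most $C$. By the Dvoretzky–Kiefer–Wolfowitz inequality, it is likely that the first term is at most $C(x/N)^{1/2}$ for all $F$. The second is at most $Cb_0^r\le CN^{-1/2}$. Now (9) gives (14).

For the smoothers in Step 2, (11) and the density bounds show that the conditional mean given the surfaces is uniformly within $C\epsilon$ of the target. By (12) with $y=C\log n$, the remaining error is at most $Cb^r$ in two dimensions and $Cb^{r-1/2}$ in three. This proves the bounds for $\hat\mu$ and $\|\tilde G-G\|_\infty$.

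For the last bound, replace $\phi_k(\cdot|s)$ by $\phi_k(\cdot|s_0)$, where $s_0$ is the center of the cell of length $b$ containing $s$. This costs at most $Cb\|\tilde G-G\|_\infty\le C\epsilon$. As in Hall et al. (2006), integration now removes one smoothing dimension: one kernel factor becomes the bounded function $H_b\phi_k(\cdot|s_0)$. The two-dimensional bound from (12) therefore applies. ∎

Regard $U(s)$ and $\Phi(s)$ as isometries from $\mathbb R^K$ into $L^2[0,1]$, with columns $U_k(\cdot|s)$ and $\phi_k(\cdot|s)$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$.

**Lemma 3.** *On the event of Lemma 2, after a choice of signs, there is an orthogonal matrix function $Q$ with $\|Q\|_{(r)}\le C$ such that, uniformly in $s$,*
$$Q=\mathrm{Id}+o(1),\qquad UQ=\Phi+O(\epsilon),\qquad U^*G_sU=Q\Lambda Q^\top+O(\epsilon^2),\qquad\hat\lambda_k=\lambda_k+O(\epsilon).$$

*Proof.* By (C.4), (15) and Weyl's inequality, $\lambda_k-\tilde G_s\ge1/(2M)$ on the range of $\mathrm{Id}-\tilde\Pi_s$. Thus (15) gives $(\mathrm{Id}-\tilde\Pi_s)\phi_k=O(\epsilon)$. The two projections have equal rank, so $\tilde\Pi_s-\Pi_s=O(\epsilon)$, and
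$$\tilde G_s\tilde\Pi_s-G_s\Pi_s=\tilde G_s(\tilde\Pi_s-\Pi_s)+(\tilde G_s-G_s)\Pi_s=O(\epsilon).$$
The true system is admissible in (3). Hence $U\operatorname{diag}(\hat\lambda_k)U^*-\Phi\Lambda\Phi^*=O(\epsilon)$. With $W=U^*\Phi$, it follows that
$$(\mathrm{Id}-\Pi_s)U=O(\epsilon),\qquad WW^\top=\mathrm{Id}+O(\epsilon^2),\qquad(\hat\lambda_k-\lambda_l)W_{kl}=O(\epsilon).\tag{16}$$

Where all differences between $\lambda_1,\dots,\lambda_K$ exceed $\epsilon^{1/2}$ in absolute value, all but one entry in each row of $W$ are $O(\epsilon^{1/2})$. There $W$ is within $o(1)$ of a signed permutation matrix. By Lemma 1 the remaining set has measure $o(1)$. Since $W$ is Lipschitz, it is everywhere within $o(1)$ of such a matrix, and by continuity this matrix does not depend on $s$. The ordering at $s=0$ and (16) force it to be diagonal.

Choose the signs so that $W=\mathrm{Id}+o(1)$, and put $Q=W(W^\top W)^{-1/2}$. Then $\|Q\|_{(r)}\le C$ and $Q=W+O(\epsilon^2)$. The remaining claims follow from (16) and
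$$U^*G_sU=W\Lambda W^\top+U^*(\mathrm{Id}-\Pi_s)G_s(\mathrm{Id}-\Pi_s)U.\qquad∎$$

### A.3 The commuting fit

Condition on the first two groups, on the event of Lemma 2. Define $\Delta^\circ$ by (4), with $D_B(J)$ replaced by $\int_Jf_S[Q\Lambda Q^\top,B]$. For any signed measure $\mathbb F$, integration by parts gives
$$\sup_{J\subset I}\Big|\int_JF\,d\mathbb F\Big|\le C\|F\|_{(1)}\sup_{J\subset I}|\mathbb F(J)|.\tag{17}$$

**Lemma 4.** *It is likely that $\sup_{B\in\mathcal B}|\Delta(B)-\Delta^\circ(B)|\le C$.*

*Proof.* Put $\eta_i(s)=U(s)^*[\varrho\{X_i(\cdot|s)-\hat\mu(\cdot|s)\}]$, so that $E(A_{ij}\mid X_i,S_{ij}=s)=\eta_i(s)\eta_i(s)^\top$. Define
$$\Xi=f_S\,(\operatorname{ave}\eta_i\eta_i^\top-E\eta\eta^\top),$$
and define the measure $\mathbb F$ by
$$\operatorname{ave}1\{S_{ij}\in J\}A_{ij}=\int_J(f_SQ\Lambda Q^\top+\Xi)+\mathbb F(J).$$
We show that the following bounds are likely to hold simultaneously for all $I$ and $z\in\mathcal Z$:
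$$\sup_{J\subset I}|\mathbb F(J)|\le Ch\rho d_I^q,\tag{18}$$
$$\|\Xi\|_\infty\le C\rho h^{q_*},\qquad\int_{|s-z|\le a_{Iz}}|\Xi'(s)|\,ds\le C\rho\,a_{Iz}d_I^{q_*}.\tag{19}$$

These bounds imply the lemma. By (17) and (18), the contribution of $\mathbb F$ to (4) is bounded. The first bound in (19) controls $\Xi$ when $z=\infty$. For $z\in\mathcal Z$, the two bounds together give $|[\Xi,B](s)-[\Xi,B](s')|\le C\tau_z(I)$ for $s\in I$ and $s'\in I_z$.

Set $y_I=x+2\log(d_I/h)$. Since $\mathcal Z$ has bounded size,
$$\sum_Ie^{-y_I}\le Ce^{-x},\qquad y_I\le C\log n,\qquad y_I^{1/2}\le Cx^{1/2}d_I/h.$$

*Proof of (18).* By (14), Lemma 3 and (9),
$$E\eta\eta^\top=U^*G_sU+O(\rho h^q+\epsilon^2)=Q\Lambda Q^\top+O(\rho h^q).$$
This controls the deterministic part of $\mathbb F$. The rest is centered given the surfaces.

Apply (12), with $y=y_I+2\iota$, to the dyadic subintervals of $I$ of length $2^{-\iota}h$, down to a length of order $1/N$. Each interval $J\subset I$ is a union of at most two such intervals per level and two remainders. Each remainder lies in a finest interval, and contributes at most $C\log^2n/N$ by (12) applied to $|A_{ij}|$. Summing over the levels gives
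$$C(hy_I/N)^{1/2}+C\log^3n/N\le Ch\rho h^q(d_I/h)\le Ch\rho d_I^q.$$

*Proof of (19).* By (C.2), $\eta$ is Lipschitz in the sub-Gaussian norm. It therefore has a mean square derivative almost everywhere, its paths are integrals of this derivative, and $\|\eta'(s)\|_{\rm sg}\le C$ by Fatou's lemma. Thus (10) applies to $\Xi(s)$ and $\Xi'(s)$ with $\sigma\le C$.

By Minkowski's inequality, for a fixed interval $J$ and $1\le y\le n$,
$$\int_J|\Xi'|\le C|J|(y/n)^{1/2}\quad\text{with probability at least }1-e^{-y}.\tag{20}$$
Taking $J=[0,1]$ and $y=x$, and applying (10) to $\Xi(0)$, gives the first bound in (19). If $q\ge2$, then $q_*\ge2$, and (20) with $y=y_I$ gives the second.

For $q=1$, it suffices to bound by $C\rho$ the average of $|\Xi'|$ over each of the $O(\log n)$ intervals
$$J_\iota=\{s\in[0,1]:|s-z|\le2^{1-\iota}\},\qquad\iota\ge0,\quad2^{1-\iota}\ge h.$$
If $r=2$, this follows from (20) with $y=x+\log\log n$.

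Let $r\ge3$, and let $\dot X$ be the mean square derivative of $s\mapsto(X-\mu)(\cdot|s)$. Up to processes that are Lipschitz in $L^2$, the derivative $\eta'$ equals $U^*\varrho\dot X$, and the derivative of the score vector $\xi$ equals $\Phi^*\dot X$. By Lemmas 2 and 3, $\varrho U=\Phi Q^\top+O(\epsilon)$. Since $\|R_k\|_{(3)}\le M$, we also have $E|\xi'(s)-\xi'(s')|^2\le C|s-s'|$. Hence, for almost all $s,s'$,
$$\|\eta'(s)-\eta'(s')\|_{L^2}\le C(|s-s'|^{1/2}+\epsilon).$$
As $f_S'$ is Lipschitz, the summands $V$ of $\Xi'(s)-\Xi'(s')$ satisfy $E|V|\le C2^{-\iota/2}$ for $s,s'\in J_\iota$. Consequently
$$E|V|^j\le(E|V|)^{1/2}(E|V|^{2j-1})^{1/2}\le2^{-\iota/4}C^jj!.$$
Use (10) with $\sigma=2^{-\iota/8}$ and $y=x+\iota$. It is then likely that, for all $\iota$, the average of $|\Xi'(s)-\Xi'(s')|$ over $J_\iota\times I_z$ is at most $C(x/n)^{1/2}$. Combining this with (20) for $J=I_z$ and $y=x$ completes the proof. ∎

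The next lemma is deterministic.

**Lemma 5.** *If $B\in\mathcal B$ and $\Delta^\circ(B)\le C$, then the off-diagonal entries of $Q^\top BQ$ are uniformly $O(\rho)$.*

*Proof.* Fix $k<l$, and put $u=(Q^\top BQ)_{kl}$ and $g=\hat\lambda_k-\hat\lambda_l$. Then $\|u\|_{(r)}\le C$.

*(a) Reduction to a scalar inequality.* Let $\Omega=f_S[Q\Lambda Q^\top,B]$ and $\Omega_z=h^{-1}\int_{I_z}\Omega$. We have
$$(Q^\top\Omega Q)_{kl}=f_S(\lambda_k-\lambda_l)u.$$
The terms of $\Delta^\circ$ with $z=\infty$ give $|\Omega_z|\le C\rho h^{q_*}$ for $z\in\mathcal Z$. Put $w_z=\{Q(z)^\top\Omega_zQ(z)\}_{kl}$ and $w_\infty=0$.

Apply (17) to $(\Omega-\Omega_z)\,ds$, multiplying by $Q^\top$ and $Q$. On $I$, replacing $Q(s)^\top\Omega_zQ(s)$ by its value at $z$ costs at most $Ca_{Iz}\rho h^{q_*}\le C\tau_z(I)$. Replacing $\lambda_k-\lambda_l$ by $g$ costs at most $C\epsilon\|u\|_\infty$. Therefore
$$\Big|\int_J(f_Sgu-w_z)\Big|\le Ch\tau_z(I)+C|J|\,\epsilon\|u\|_\infty,\qquad J\subset I.\tag{21}$$

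*(b) Two local inequalities.* For an interval $P$, write
$$\gamma(P)=\sup_P|g|,\qquad\sigma_z(P)=|P|^{-1}\sup_{J\subset P}\Big|\int_J(f_Sgu-w_z)\Big|.$$
Some point of $P$ has distance at least $c|P|$ from $\mathcal Z$. Lemma 1 thus gives $\gamma(P)\ge c|P|^q$. Taylor's formula and Markov's inequality for polynomials then yield
$$\sup_P|g^{(j)}|\le C\{\gamma(P)|P|^{-j}+|P|^{q-j}\}\le C\gamma(P)|P|^{-j},\qquad j\le q.\tag{22}$$
In particular, $|g|\ge\gamma(P)/2$ on a subinterval of length $c|P|$.

Divide that subinterval into $2r-1$ equal parts and keep the $r$ alternate ones. On each, $f_Sg$ has constant sign. The mean value theorem therefore provides a point where $\gamma(P)|u|\le C\{|w_z|+\sigma_z(P)\}$. These $r$ points are at least $c|P|$ apart, and Lagrange interpolation gives
$$\gamma(P)\sup_P|u|\le C\{|w_z|+\sigma_z(P)+\gamma(P)|P|^r\}.\tag{23}$$

Now suppose that $z\in P$ and $g(z)=0$. Take $J\subset P$ containing $z$, with $|J|=\kappa|P|$. By (22), $|g|\le C\kappa\gamma(P)$ on $J$, so
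$$|w_z|\le\sigma_z(P)/\kappa+C\kappa\,\gamma(P)\sup_P|u|.$$
Insert (23) and let $\kappa$ be a small constant. This gives
$$|w_z|\le C\{\sigma_z(P)+\gamma(P)|P|^r\}.\tag{24}$$

*(c) Conclusion.* Fix a cell $I$. If $q$ is even or $g$ has no zero, take $z=\infty$. Otherwise let $z$ be a zero of $g$ nearest to $I$. Apply Lemma 1 at a point of $I$ at distance at least $ch$ from $\mathcal Z$. In every case it gives $\tau_z(I)\le C\rho\gamma(I)$. By (21),
$$\sigma_z(I)\le C\{\rho\gamma(I)+\epsilon\|u\|_\infty\}.\tag{25}$$

We claim that $|w_z|$ obeys the same bound. Only odd $q$ and $z\ne\infty$ need attention. Put $a=a_{Iz}$, and choose $P\subset I_z$ containing $z$ with $|P|=h^2/a$. Since $\tau_z(I_z)=2\rho h^q$, (21) gives
$$\sigma_z(P)\le C\rho\,ah^{q-1}+C\epsilon\|u\|_\infty\le C\{\rho\gamma(I)+\epsilon\|u\|_\infty\}.$$
A Taylor expansion from $I$, using (22) and $\gamma(I)\ge ch^q$, gives $\gamma(P)\le C\gamma(I)(a/h)^q$. Since $q\le r$ and $a\ge h$,
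$$\gamma(P)|P|^r\le C\gamma(I)\,h^r(h/a)^{r-q}\le C\rho\gamma(I).$$
The claim now follows from (24).

Finally, (23) with $P=I$ gives $\sup_I|u|\le C\rho+C\epsilon h^{-q}\|u\|_\infty$. Maximize over $I$ and use $\epsilon=o(h^q)$. ∎

**Proof of Theorem 1.** Lemmas 2 and 3 give the bounds for $\hat\mu$ and $\hat\lambda_k$. By Lemma 3, $QB_0Q^\top$ belongs to $\mathcal B$ when $C_0$ is large, and $\Delta^\circ(QB_0Q^\top)=0$. Two applications of Lemma 4 give $\Delta^\circ(\hat B)\le C$.

By Lemma 5, $Q^\top\hat BQ$ is within $C\rho$ of a diagonal matrix. The entries of that matrix are within $1/8+o(1)$ of $1,\dots,K$. The Davis–Kahan inequality therefore puts $\hat o_k$ within $C\rho$ of the $k$th column of $Q$. By Lemma 3, $\|U\hat o_k-\phi_k\|_2\le C\rho$ for every $s$. Since $\tilde G$ is bounded, (15) gives
$$\tilde G_sU\hat o_k=\lambda_k\phi_k+(\tilde G_s-G_s)\phi_k+\tilde G_s(U\hat o_k-\phi_k)=\lambda_k\phi_k+O(\rho),$$
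uniformly in $t$ and $s$. Dividing by $\hat\lambda_k$ completes the proof. ∎

### A.4 The second step

**Proof of Theorem 2.** Condition on the first three groups, on the events of Lemma 2 and Theorem 1. In the fourth group, the mean of $\hat\xi_{ijk}$ given $X_i$ and $S_{ij}$ is within $C\rho\Gamma_i$ of $\xi_{ik}(S_{ij})$. Distinct visits are independent given the surfaces. By (11) and the density bounds, the mean of $\hat R_k$ given the surfaces is uniformly within $C\rho$ of $R_k$. The remaining error is at most $Cb^r$ by (12), because the pairs of visits are disjoint. This proves (7).

Under (C.6), the Weyl and Davis–Kahan inequalities give $|\hat\nu_{kp}-\nu_{kp}|+\|\hat\psi_{kp}-\psi_{kp}\|_2\le C\rho$. The identity $\hat\psi_{kp}=\hat R_k\hat\psi_{kp}/\hat\nu_{kp}$ and (7) turn this into a uniform bound. Together with Theorem 1, this proves (8).

For (6), let $\xi^\circ_{ij}$ be $\hat\xi_{ijk}$ computed with the true $\mu$, $\phi_k$ and $f_T$. For every subject,
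$$|\hat\xi_{ijk}-\xi^\circ_{ij}|\le C\rho\Big(\Gamma_i+L^{-1}\sum_l|e_{ijl}|\Big).$$
Given $X_i$ and $S_{ij}$, both $\xi^\circ_{ij}-\xi_{ik}(S_{ij})$ and $L^{-1}\sum_l(|e_{ijl}|-E|e|)$ have sub-Gaussian norm at most $C\Gamma_iL^{-1/2}$. The maxima over $j$ of their absolute values have $L^4$ norm at most $C(\log m/L)^{1/2}$, and are independent across $i$. A fourth moment bound for the average over $i$ gives (6), with an additional exceptional probability of at most $Cn^{-2}$. ∎

### A.5 Lower bounds

**Proof of Theorem 3.** It suffices to treat the two terms separately. We use the two-point method and Fano's inequality (Tsybakov 2009, Chapter 2). Take uniform designs and standard normal errors. With $\phi_k^0(t)=\sqrt2\cos k\pi t$, let
$$X(t|s)=\chi_1(s)\phi_1^0(t)+\chi_2(s)\phi_2^0(t)+\sum_{k=3}^Kk^{-1}Z_k''\phi_k^0(t).$$
All variables denoted by $Z$ are jointly normal with mean zero and unit variance, and are independent unless stated otherwise. Let $c_0$ be a small constant. Let $\beta$ be smooth and supported in $[-1,1]$, with $0\le\beta\le\beta(0)=1$.

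*The null model.* Let $\operatorname{Rot}(\theta)$ denote planar rotation by $\theta$, and put $\omega(s)=-(s-1/2)^2$. For a function $g$ with $|g|\le1/2$, set
$$\chi=\Lambda_0^{1/2}\operatorname{Rot}(\omega)(Z_1,Z_2)^\top,\qquad\Lambda_0=\operatorname{diag}(1+g,1-g).\tag{26}$$
Then
$$R_1^0(s,s')=[\{1+g(s)\}\{1+g(s')\}]^{1/2}\cos\{\omega(s)-\omega(s')\},$$
$$R_{21}(s,s'):=E\chi_2(s)\chi_1(s')=[\{1-g(s)\}\{1+g(s')\}]^{1/2}\sin\{\omega(s)-\omega(s')\}.$$
The cosine exceeds $0.96$. Testing with $(1+g)^{1/2}$ shows that the leading eigenvalue $\nu^0$ of $R_1^0$ carries at least this share of the trace, so (C.6) holds. Because the kernel is bounded above and away from zero, its leading eigenfunction satisfies $\psi^0\ge c$. Moreover, $R_{21}(1/2,s')\ge c(s'-1/2)^2$.

*Separation.* In each alternative below, the first two eigenfunctions are rotated by an angle $\theta(s)$. For some $\alpha\to0$ we will have
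$$\|\theta\|_\infty=O(\alpha),\qquad\|\theta\|_2+|\theta(0)|=o(\alpha),\tag{27}$$
and the covariance function of $\chi$ will change uniformly by $o(\alpha)$. Since $\xi_1=\chi_1\cos\theta+\chi_2\sin\theta$,
$$(R_1-R_1^0)(s,s')=\theta(s)R_{21}(s,s')+\theta(s')R_{21}(s',s)+o(\alpha).$$
This difference is $o(\alpha)$ in $L^2$. Thus (C.6) persists, and $|\nu_{11}-\nu^0|+\|\psi_{11}-\psi^0\|_2=o(\alpha)$. Setting $s'=0$, and using the eigenvalue equation, we obtain
$$(R_1-R_1^0)(s,0)=\theta(s)R_{21}(s,0)+o(\alpha),$$
$$(\psi_{11}-\psi^0)(s)=\frac{\theta(s)}{\nu^0}\int R_{21}(s,s')\psi^0(s')\,ds'+o(\alpha).$$
Both coefficients of $\theta(s)$ are bounded away from zero near $s=1/2$. Hence, if the angles of two hypotheses differ by order $\alpha$ at a point tending to $1/2$, all three targets are separated by order $\alpha$. The targets are within $o(1)$ of their null values, so a change of sign cannot reduce this separation.

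*(a) The first term.* Put
$$g(s)=(1/2-s)^q,\qquad v=(nmL)^{-1/(2r+2q+1)},\qquad\theta(s)=c_0v^r\beta\{(s-1/2)/v\}.$$
For the alternative, replace $\Lambda_0^{1/2}$ in (26) by $\operatorname{Rot}(\theta)\Lambda_0^{1/2}\operatorname{Rot}(-\theta)$. The eigenvalues are unchanged and $\|\theta\|_{(r)}\le C$, so both models belong to $\mathcal P$.

The matrix changes by $O(|g\theta|)=O(c_0v^{r+q})$, on an interval of length $2v$. Even if the $Z$ variables are revealed, the Kullback–Leibler divergence is at most $Cc_0^2nmLv^{2r+2q+1}=Cc_0^2$. The separation argument applies with $\alpha=v^r$.

In the remaining constructions only the law of the $Z$ variables changes, so the bounds also hold for complete observation. Introducing a correlation $\delta$ between two of them gives a divergence of at most $n\delta^2$ for small $\delta$. For $A=\operatorname{cov}\chi(s)$, the angle and eigenvalues are
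$$\theta=\tfrac12\arctan\frac{2A_{12}}{A_{11}-A_{22}},\qquad\lambda_1=A_{11}+A_{12}\tan\theta,\qquad\lambda_2=A_{22}-A_{12}\tan\theta,\tag{28}$$
with $\theta=0$ where $A_{12}=0$.

*(b) The second term for $q\ge2$.* Put
$$v=n^{-1/(2r+2q_*)},\qquad g(s)=v^{q_*}+(s-1/2)^{q_*}.$$
In the alternative, let $\operatorname{cov}(Z_1,Z_2)=\delta=c_0v^{r+q_*}=c_0n^{-1/2}$. Then $\|A-\Lambda_0\|_{(r)}\le C\delta$ and $A_{12}(1/2)\asymp\delta$.

With $d=v+|s-1/2|$, the difference $A_{11}-A_{22}$ is of order $d^{q_*}$, and its $j$th derivative is $O(d^{q_*-j})$. By (28),
$$|\theta^{(j)}|\le C\delta d^{-q_*-j}\quad(j\le r),\qquad\theta(1/2)\asymp c_0v^r.$$
Thus $\|\theta\|_{(r)}\le C$, and the eigenvalues change by $o(1)$ in $\|\cdot\|_{(r)}$. Condition (1) holds through the derivative of order $q_*$, and both models belong to $\mathcal P$. Also (27) holds with $\alpha=v^r$, and $\delta=o(\alpha)$. The two-point method gives the bound $v^r$.

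*(c) The second term for $q=1$, $r\ge3$.* In place of (26), take
$$\chi(s)=(2Z_1+\sqrt2\cos(\pi s)Z_2,\ Z_3)^\top,\qquad\delta=c_0n^{-1/2}.$$
Here the leading eigenvalues are separated. A correlation $\delta$ between $Z_1$ and $Z_3$ rotates $\phi_1$ by an angle of order $\delta$. A correlation $\delta$ between $Z_1$ and $Z_2$ changes the matrix of $R_1$, in the basis $\{1,\sqrt2\cos\pi s\}$, from $\operatorname{diag}(4,1)$ by off-diagonal entries $2\delta$. This moves $R_1$ and $\psi_{11}$ by order $\delta$, and the two-point method applies.

*(d) The second term for $q=1$, $r=2$.* Take $g(s)=1/2-s$ and $j_n=\lfloor(\log_4n)/16\rfloor$. For $j_n\le j\le2j_n$, put
$$v_j=4^{-j}\ge n^{-1/8},\qquad s_j=1/2+2v_j,\qquad\beta_j(s)=\beta\{(s-s_j)/v_j\}.$$
The $\beta_j$ have disjoint supports. Add $\sum_jv_j\beta_jZ_j'$ to $\chi_2$ in (26). This process is Lipschitz in the sub-Gaussian norm, and its covariance has bounded second derivatives. It changes $\lambda_2'$ by $o(1)$ and leaves $R_1^0$ and $R_{21}$ unchanged. The resulting null model belongs to $\mathcal P$.

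In alternative $j$, let $\operatorname{cov}(Z_1,Z_j')=\delta=c_0(\log j_n/n)^{1/2}$. Then
$$A_{12}=\delta v_j\beta_j(1+g)^{1/2}\cos\omega.$$
On the support of $\beta_j$, the difference $A_{11}-A_{22}$ has absolute value of order $v_j$ and bounded first and second derivatives. By (28), the angle $\theta_j$ vanishes outside this support, and
$$|\theta_j(s_j)|\asymp\delta,\qquad|\theta_j^{(i)}|\le C\delta v_j^{-i}=o(1)\quad(i\le2).$$
The eigenvalues and the covariance of $\chi$ change by $o(1)$ in $\|\cdot\|_{(2)}$, so each alternative belongs to $\mathcal P$.

Furthermore, (27) holds with $\alpha=\delta$, and the covariance of $\chi$ changes uniformly by $O(\delta v_j)=o(\delta)$. Evaluation at the points $s_j$ shows that the $j_n+1$ alternatives are pairwise separated by order $\delta$ for each target. Their divergences from the null are at most $c_0^2\log j_n$. Fano's inequality gives a lower bound of order $\delta\asymp(\log\log n/n)^{1/2}$. ∎
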